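\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{A minimax optimal algorithm for perfect sampling\\ with a fixed budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive rejection sampling aims at turning a budget of $n$ evaluations of an unnormalized density into as many i.i.d.\ samples as possible. Its minimax theory covers rejection samplers only. It also lets the number of samples depend on their values, so that the returned list is not exactly an i.i.d.\ sample. We solve the problem over all algorithms whose output is exactly i.i.d.\ given its size. For densities on $[0,1]^d$ with $s$ derivatives in $L^p$, where $sp>d$, the best algorithm falls short of $n$ samples by an amount of order $n^{d/(d+s)}$ if the density is bounded away from zero, and of order $n^{d/(d+s-d/p)}$ if it may vanish on an open set. The shortfall is bounded if the normalizing constant is known. The first rate is attained by a new algorithm. For $p<\infty$, it improves by a power of $n$ on every exact method which returns only evaluated points. Finally, for a density known within a factor $1\pm\eps$, the worst-case loss rate of rejection sampling is at most twice the optimal one, and the factor two is attained as $\eps\to0$.
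\end{abstract}

\section{Introduction}

Many statistical procedures need independent samples from a density $f$ which is known up to a constant and is expensive to evaluate. The standard tool is rejection sampling (von Neumann, 1951). One draws a point from a density proportional to an \emph{envelope} $U\ge f$ and keeps it with probability $f/U$. Each proposal costs one evaluation, and each rejection wastes one. Adaptive rejection sampling (ARS) uses past evaluations to lower the envelope.

\subsection{Perfect sampling with a fixed budget}

Achdou, Lam, Carpentier and Blanchard (2018) turned this into a minimax problem: how many i.i.d.\ samples can be obtained from $n$ evaluations? If $K$ samples are returned, the \emph{loss} is $n-K$. They considered $s$-H\"older densities on $[0,1]^d$, with $s\le1$, which are bounded away from zero. They proved that the best ARS algorithm has a loss of order $n^{1-s/d}$ up to logarithms, and that their nearest neighbor algorithm NNARS attains it. They left open the case $s>1$ and the case of densities which may vanish.

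Two more basic questions remain. The first is whether rejection is the right way to spend the budget, since the lower bound concerns ARS algorithms only.

The second is whether the output is an i.i.d.\ sample. Each point accepted by an ARS algorithm has the correct law given the past, so the output is an initial segment of an i.i.d.\ sequence. However, accepted points shape later envelopes, so the length of the segment depends on its values. For instance, let $f\equiv1$ on $[0,1]$ and $n=2$. Use a constant envelope for the first proposal $X_1$, and the Lipschitz envelope $1+|x-X_1|$ for the second. Given that two samples are returned, $X_1$ has a density proportional to $1/(2+x^2+(1-x)^2)$, which is $20\%$ higher at the center than at the ends.

We call a sampler \emph{perfect} if its output is exactly i.i.d.\ conditionally on its size. This is the condition under which every procedure that is valid for i.i.d.\ data remains valid on the returned list. Plain rejection sampling satisfies it. We determine the minimax loss over all perfect samplers, with no restriction on how they work.

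\subsection{Literature review}

\paragraph{Closely related works.}
The fixed-budget problem was studied by Erraqabi et al.\ (2016), whose envelope is valid with high probability, and then by Achdou et al.\ (2018). Refining an envelope after rejections goes back to Gilks and Wild (1992), and Dymetman et al.\ (2012) do so on a partition. Awan and Rao (2023) modify NNARS so that its running time does not depend on the target. Our requirement concerns dependence on the output instead.

The bias caused by stopping a simulation at a deadline is well known (Glynn and Heidelberger, 1990). It motivates the \emph{interruptible} algorithms of Fill (1998) and Fill et al.\ (2000), whose running time is independent of their output. Crank and Fill (2002) prove impossibility results for interruptible sampling from passively observed Markov chains, using divisibility of polynomials. We know of no earlier minimax rates for samplers free of this bias.

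\paragraph{Other related works.}
If only the expected cost is counted, $k$ samples can be obtained from $o(k)$ evaluations (Devroye, 1989). A lower bound on $f$, called a \emph{squeeze}, allows most proposals to be accepted unseen. The preprint arXiv:2612.22215 studies optimal expected costs for finitely many weights known to lie in intervals. For normalized densities, the acceptance-complement method of Kronmal and Peterson (1981) samples in bounded time. Lower bounds for drawing one approximate sample are given by Chewi et al.\ (2022), Block and Polyanskiy (2023), and Holzm\"uller and Bach (2025).

Several of our tools are borrowed. The lower bounds use the polynomial method (Minsky and Papert, 1969; Nisan and Szegedy, 1994). The test polynomial is the one used by Benjamini, Gurel-Gurevich and Peled for bits with limited independence; see Peled et al.\ (2011). The upper bounds use the uniform mixture over types from universal coding, and the potential-theoretic approach to weighted and incomplete polynomials (Saff and Totik, 1997). Making an accurate sampler exact by a rarely used branch is also a known idea (e.g., G\"obel et al., 2024). The difficulty here is that the rare branch must respect the budget too.

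\subsection{Our contributions}

Consider densities with $s$ derivatives in $L^p$, where $sp>d$. The case $p=\infty$ is the H\"older class, for any $s>0$. We obtain the following minimax losses, without logarithmic factors.
\begin{center}
\begin{tabular}{l|l|c}
Densities & Perfect samplers & Minimax loss\\ \hline
unnormalized, bounded away from zero & all & $\Theta(n^{d/(d+s)})$\\
unnormalized, bounded away from zero & returning evaluated points & $\Theta(n^{d/(d+s-d/p)})$\\
unnormalized, may vanish on an open set & all & $\Theta(n^{d/(d+s-d/p)})$\\
normalized & all & $O(1)$
\end{tabular}
\end{center}
\begin{itemize}
\item We prove a \emph{lower bound for every perfect sampler} (Theorem~\ref{th:general}). On H\"older classes it shows that rejection sampling is rate-optimal among all algorithms, provided that it learns from rejections only. This settles both open cases above for perfect samplers. It also shows that the rate of NNARS cannot be reached without bias.
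\item We introduce \emph{Corrected Squeeze Sampling} (CSS), which attains the first line of the table (Theorem~\ref{th:upper}). For $d=s=1$ and $p=2$, it loses $n^{1/2}$ samples, whereas the best perfect ARS algorithm loses $n^{2/3}$.
\item We find the \emph{sharp constant} for a tight envelope. In that limit, the best perfect sampler wastes half as many evaluations as rejection sampling (Theorem~\ref{th:band}).
\end{itemize}

Section~\ref{sec:setting} sets the problem. Section~\ref{sec:algo} presents the algorithm and the upper bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:discussion} discusses their meaning and scope. Complete proofs are in the appendices.

\section{Setting}\label{sec:setting}

For a bounded function $f\ge0$ on $[0,1]^d$, write $I_f=\int f$ and $\pi_f=f/I_f$.

\subsection{Description of the problem}

\begin{definition}[Perfect samplers]\label{def:perfect}
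A \emph{sampler with budget $n$} is a randomized algorithm which, on every run, evaluates $f$ at no more than $n$ adaptively chosen points and returns a finite list $(X_1,\dots,X_K)$. It is \emph{perfect} on a class $\F$ if, for every $f\in\F$, every $k\ge1$ and every measurable set $B$,
\[
\Po_f\big(K=k,\ (X_1,\dots,X_k)\in B\big)=\Po_f(K=k)\,\pi_f^{\otimes k}(B).
\]
It is a \emph{selection sampler} if each returned point is one of the evaluated points.
\end{definition}

The ARS algorithms of Achdou et al.\ (2018) are selection samplers. As in their work, only evaluations of $f$ are counted. Arithmetic and sampling from known densities are free.

\paragraph{Definition of the loss.}
The loss is $L_n=n-K$. The minimax loss is
\[
\Lo_n(\F)=\inf\ \sup_{f\in\F}\E_fL_n ,
\]
where the infimum is over all samplers with budget $n$ that are perfect on $\F$. We do not require $K\le n$. It will follow from Theorem~\ref{th:general} that the minimax losses considered here are nonnegative.

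\subsection{Assumptions}

Let $s>0$ and $1\le p\le\infty$, and assume that
\[
t:=s-d/p>0 .
\]
Put $r=\lceil s\rceil-1$. For a cube $Q$, let $|f|_Q$ be the usual seminorm of order $s$. If $p=\infty$,
\[
|f|_Q=\max_{|\alpha|=r}\ \sup_{x\ne y\in Q}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|_\infty^{s-r}} .
\]
If $p<\infty$, then $|f|_Q^p$ equals
\[
\sum_{|\alpha|=s}\int_Q|\partial^\alpha f|^p
\qquad\text{or}\qquad
\sum_{|\alpha|=r}\int_Q\!\int_Q\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|^p}{\|x-y\|_\infty^{d+(s-r)p}}\,dx\,dy ,
\]
according to whether $s$ is an integer or not. We write $|f|_{s,p}$ when $Q=[0,1]^d$.

\begin{assumption}\label{ass:f}
For known $H>0$ and $0\le c_f<1$, the function $f$ is continuous and satisfies $|f|_{s,p}\le H$, $f\ge c_f$ and $I_f\ge1$.
\end{assumption}

Let $\F_0=\F_0(s,p,H,c_f,d)$ be the set of these functions. The condition $I_f\ge1$ fixes the scale of $f$ without revealing $I_f$.

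\paragraph{Remarks.}
Let $P_Qf$ be the polynomial of degree at most $r$ in each variable which interpolates $f$ on a regular grid of $\kappa=(r+1)^d$ points of $Q$. There is a constant $A=A(s,p,d)$ such that, if $Q$ has side $w$,
\begin{equation}\label{eq:interp}
e_Q:=\sup_Q|f-P_Qf|\le A\,w^t\,|f|_Q .
\end{equation}
This standard estimate follows by scaling from the Bramble--Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding. For $p=\infty$ it follows from Taylor's formula.

Split $[0,1]^d$ into $m$ equal cubes. For $p<\infty$ we have $\sum_Q|f|_Q^p\le H^p$, so for every $p$ the average of the $|f|_Q$ is at most $Hm^{-1/p}$. Hence
\begin{equation}\label{eq:errors}
\max_Q e_Q\le AHm^{-t/d},\qquad \frac1m\sum_Qe_Q\le AHm^{-s/d}.
\end{equation}
An envelope has to allow for the first of these errors in every cube. Our algorithm pays only for the second.

\section{The CSS Algorithm}\label{sec:algo}

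CSS returns either $k$ points or nothing. It runs rejection sampling with a squeeze on half of the budget. With the other half it tosses a coin which occasionally discards the result. The coin is designed so that the bias caused by the deadline can be cancelled within the budget.

\subsection{Description of the algorithm}

Let $g$ be a known positive probability density and $0<\eps\le1/100$. Suppose that the target belongs to a set $\mathcal G$ of functions of the form
\[
f=(1+h)g,\qquad |h|\le\eps ,
\]
and put $x_f=\int hg=I_f-1$.

\paragraph{Inputs.}
The algorithm receives a budget $N\ge30$, an integer $1\le k\le N$, and a real polynomial $q$ of degree at most $N-k$. Define
\[
R(x)=1-(1+x)^kq(x)=\sum_jR_jx^j,\qquad \widetilde R(x)=\sum_{j\le N/2}R_jx^j .
\]
It also receives an estimator $W$ and a number $\delta\in[e^{-N/10},1/6]$. We require two conditions.
\begin{itemize}
\item[(C1)] $\sum_j|R_j|(2\eps)^j\le e^{N/10}$.
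\item[(C2)] $W$ uses at most $N/2$ evaluations. For every $f\in\mathcal G$, we have $\E_fW=\widetilde R(x_f)$ and $|W|\le\delta$ almost surely.
\end{itemize}

\paragraph{Initialization.}
Put $\gamma=1-2\delta$, $\eta=e^{-N/10}$ and $\eta_0=\big(\frac{1-\eps}{1+\eps}\big)^k$. Define polynomials $G_j(x,y)$ by
\begin{equation}\label{eq:G}
\sum_{j\ge0}G_j(x,y)z^j=\left(\frac{1-\eps+z(\eps+y)}{1+\eps-z(\eps-x)}\right)^k ,
\end{equation}
and let $\widetilde G=\sum_{j\le N/2}G_j$. Finally, define
\begin{equation}\label{eq:D}
D(x,y)=q(x)(1+y)^k-\big(1-\widetilde R(x)\big)\widetilde G(x,y)=\sum_{i,j}D_{ij}\,y^ix^j,
\qquad
\|D\|=\sum_{i,j}|D_{ij}|\eps^{i+j}.
\end{equation}

Draw $V$ uniformly on $[0,1]$, and independent bits $B_1,B_2,\dots$ with $\Po(B_i=0)=\frac{1-\eps}{1+\eps}$. Consider the events
\[
\Omega_0=\{V>1-\eta\},\qquad \Omega_1=\{V\le\eta/\eta_0,\ B_1=\dots=B_k=0\}.
\]
If one of them occurs, run the correction branch. Otherwise run the main branch.

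\paragraph{Main branch.}
\begin{enumerate}
\item Compute $W$ with fresh randomness. If $V>\gamma(1-W)$, return nothing.
\item For $i=1,2,\dots$, draw a new point $X\sim g$. If $B_i=0$, accept it without evaluation. If $B_i=1$, evaluate $h(X)$ and accept with probability $(\eps+h(X))/(2\eps)$.
\item Return the accepted points as soon as there are $k$ of them. If step 2 is about to exceed $N/2$ evaluations before that, return nothing.
\end{enumerate}

\paragraph{Correction branch.}
\begin{enumerate}
\item Choose $(i,j)$ with probability $|D_{ij}|\eps^{i+j}/\|D\|$. If $D=0$, take $i=j=0$.
\item Draw $X_1,\dots,X_k,Y_1,\dots,Y_j$ independently from $g$. Evaluate $h$ at $X_1,\dots,X_i$ and at $Y_1,\dots,Y_j$.
\item Return $X_1,\dots,X_k$ in uniformly random order with probability
\begin{equation}\label{eq:corr}
\frac12+\frac{\gamma\|D\|}{2\eta}\,\operatorname{sign}(D_{ij})\prod_{l\le i}\frac{h(X_l)}{\eps}\prod_{l\le j}\frac{h(Y_l)}{\eps}.
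\end{equation}
Otherwise return nothing.
\end{enumerate}

\begin{theorem}\label{th:css}
Under {\rm(C1)} and {\rm(C2)}, CSS is a well-defined sampler with budget $N$. It is perfect on $\mathcal G$, and $\Po_f(K=k)\ge1-4\delta$ for all $f\in\mathcal G$.
\end{theorem}

The proof is in Appendix~\ref{app:css}.

\subsection{Upper bounds on the loss}

\begin{theorem}\label{th:upper}
Let $c_f>0$. For $n\ge n_0(s,p,H,c_f,d)$, piecewise polynomial interpolation followed by CSS gives a sampler with budget $n$ which is perfect on $\F_0$ and satisfies
\[
\sup_{f\in\F_0}\E_fL_n\le C(s,p,d)\,(Hn)^{d/(d+s)} .
\]
\end{theorem}

\paragraph{Sketch of the proof.}
We interpolate on $m\asymp(Hn)^{d/(d+s)}$ cubes and let $g$ be the normalized interpolant. The second bound in~\eqref{eq:errors} gives $n|x_f|=O(m)$. A Taylor polynomial $q$ of degree $O(m)$ therefore approximates $(1+x_f)^{-k}$ with a tiny relative error, and we can take $k=n-O(m)$.

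Condition (C2) asks for bounded unbiased estimates of the powers $x_f^j$. We do not know in which cubes the interpolation error lies. We therefore place $j$ points with a uniformly chosen vector of cube counts. This costs a factor of at most $2^{j+m}$ compared with knowing the errors $e_Q$, which is harmless because only powers $j\ge m$ occur. The details are in Appendix~\ref{app:upper}.

\medskip
The other upper bounds come from classical methods.

\begin{proposition}\label{pr:classical}
Let $c_f\ge0$.
\begin{itemize}
\item[(a)] There is a perfect selection sampler on $\F_0$ with $\E_fL_n\le C(s,p,d)(1+Hn)^{d/(d+t)}$.
\item[(b)] There is a perfect sampler on $\F_0\cap\{I_f=1\}$ with $L_n\le C(s,p,d)(1+H)^{d/t}$ on every run.
\end{itemize}
\end{proposition}

The first sampler is a rejection sampler which splits a dyadic cube at each rejection and forgets the accepted points. The second is the acceptance-complement method.

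\section{Minimax Lower Bounds on the Loss}\label{sec:lower}

We start with a bound which applies to any class of densities with enough local freedom.

\begin{theorem}\label{th:general}
Let $f,b_1,\dots,b_J,u_1,\dots,u_{n+1}$ be bounded functions which are linearly independent in $L^2$. Assume that the sets $\{b_j\ne0\}$ and $\{u_i\ne0\}$ are all pairwise disjoint. Consider a sampler with budget $n$ which is perfect on the family
\[
f_{\nu,\sigma}=f+\sum_j\nu_jb_j+\sum_i\sigma_iu_i,\qquad \nu\in\{0,1\}^J,\ \sigma\in\{0,1\}^{n+1}.
\]
\begin{itemize}
\item[(a)] $\Po_f(K>n)=0$.
\item[(b)] Suppose that $J\ge1$ and $\int b_j\ge\theta I_f$ for all $j$, where $\theta>0$. For an integer $0\le\ell<n$, put
\[
\lambda=\frac{n-\ell}{J}\log(1+\theta J),\qquad \Delta=J\tanh(\lambda/2)-\ell .
\]
If $\Delta\ge0$, then $\Po_f(L_n\le\ell)\le2\exp\big(-\Delta^2/(2J)\big)$.
\end{itemize}
\end{theorem}

\paragraph{Sketch of the proof.}
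An evaluation reveals at most one bit of $(\nu,\sigma)$. The expectation of a statistic of the output is therefore a polynomial of degree at most $n$ in these bits. Perfectness gives a statistic whose expectation is
\[
\frac{\Po_{f_{\nu,0}}(K\ge k)}{(I_{f_{\nu,0}})^k}\ \prod_{i\le k}(1-\sigma_i).
\]
Each returned sample thus consumes one unit of degree, whether or not it was evaluated. The fraction has degree at most $n-k$ in $\nu$. Because of its denominator, it also decays exponentially in the number of bumps present. A polynomial of low degree with such decay must be small at $\nu=0$ as well.

\medskip
On smoothness classes, the resulting bound holds at each fixed density, and not only in the worst case.

\begin{theorem}\label{th:lower}
Let $c_f\ge0$, and let $f\in\F_0$ be positive with $|f|_{s,p}\le H/2$. Every sampler with budget $n$ which is perfect on $\F_0$ has $L_n\ge0$ almost surely under $f$. Moreover, for $n\ge n_0(s,p,H,I_f,d)$,
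\[
\Po_f(L_n\le\ell_n)\le2e^{-\ell_n/2},\qquad\text{where}\quad \ell_n=c(s,p,d)\,(Hn/I_f)^{d/(d+s)}
\]
and $c(s,p,d)>0$.
\end{theorem}

With Theorem~\ref{th:upper}, this gives $\Lo_n(\F_0)\asymp(Hn)^{d/(d+s)}$ when $c_f>0$. With Proposition~\ref{pr:classical}(a), it gives the same rate when $p=\infty$ and $c_f=0$. For $p<\infty$, the next result shows that this rate requires both a positive lower bound on $f$ and the right to return unevaluated points.

\begin{theorem}\label{th:spike}
There are positive constants $c$ and $H_0$, depending only on $s,p,d$, with the following property. Consider a sampler with budget $n\ge n_0(s,p,H,d)$ which is perfect on $\F_0$. Assume either that it is a selection sampler, or that $c_f=0$ and $H\ge H_0$. Then
\[
\sup_{f\in\F_0}\E_fL_n\ge c\,(Hn)^{d/(d+t)} .
\]
\end{theorem}

This matches Proposition~\ref{pr:classical}(a). The condition $H\ge H_0$ ensures that the class contains functions vanishing on an open set. The three theorems above are proved in Appendix~\ref{app:lower}.

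We finally drop smoothness. For $0<\eps<1$, let $\mathcal B_\eps$ be the class of all measurable $f$ with $|f-1|\le\eps$. Rejection sampling with the envelope $1+\eps$ has the worst-case rejection rate $\Lambda_{\rm RS}(\eps)=2\eps/(1+\eps)$.

\begin{theorem}\label{th:band}
The limit $\Lambda(\eps)=\lim_n\Lo_n(\mathcal B_\eps)/n$ exists. It satisfies
\[
\Lambda(\eps)\ge\tfrac12\Lambda_{\rm RS}(\eps)\quad\text{for all }\eps,
\qquad\text{and}\qquad
\lim_{\eps\to0}\frac{\Lambda(\eps)}{\Lambda_{\rm RS}(\eps)}=\frac12 .
\]
\end{theorem}

The inequality comes from Theorem~\ref{th:general}. For the matching upper bound, we run CSS with a polynomial $q$ of degree just above $k\eps$, which interpolates $(1+x)^{-k}$ at suitably tilted Chebyshev nodes. The proof is in Appendix~\ref{app:band}.

\section{Discussion}\label{sec:discussion}

\paragraph{Where the loss comes from.}
The loss of rejection sampling is usually attributed to the gap between $f$ and its envelope. For general perfect samplers, the obstruction is the normalizing constant. When it is known, the loss is bounded. When it is unknown and $c_f>0$, the loss has the order of $\min_m(m+nHm^{-s/d})$, where $Hm^{-s/d}$ is the error of a deterministic quadrature with $O(m)$ nodes. The envelope becomes binding when $f$ may vanish, because a sampler must then check that the points it returns lie in the support.

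\paragraph{The bias of faster ARS algorithms.}
The guarantees of Achdou et al.\ (2018) concern an initial segment of an i.i.d.\ sequence, so they do not conflict with Theorem~\ref{th:lower}. Our method measures how far such a segment is from being perfect.

\begin{proposition}\label{pr:bias}
Let $p=\infty$ and $s\le1$. There is $c=c(s,H,d)>0$ such that, for all large $n$, some integer $k\le n-cn^{d/(d+s)}$ has the following property. Every ARS algorithm whose envelopes are valid on $\F_0\cap\{f\le1+H\}$ satisfies, under $f\equiv1$,
\[
\Po\big(K\ge k\text{ and }X_1,\dots,X_k\notin[0,\tfrac12]^d\big)\le2e^{-cn^{d/(d+s)}}\,(1-2^{-d})^k .
\]
\end{proposition}

The expected loss of NNARS is $o(n^{d/(d+s)})$, so it has $\Po(K\ge k)\to1$. If it were perfect, the left side would be $(1-o(1))(1-2^{-d})^k$. Even for the uniform density, it therefore underweights some outputs by a superpolynomial factor.

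\paragraph{Interruptible sampling.}
Suppose that an algorithm returns $k$ i.i.d.\ samples after $T$ evaluations, with $T$ independent of the samples, for every target in $\F_0$. Aborting it after $n$ evaluations gives a perfect sampler with budget $n$. At each density covered by Theorem~\ref{th:lower}, it follows that $T\ge k$ almost surely, and that $T\ge k+ck^{d/(d+s)}$ with probability tending to one, for some $c>0$. The sublinear costs of Devroye (1989) are thus unavailable to interruptible algorithms on these classes.

\paragraph{Scope.}
Our results are about exactness. The event in Proposition~\ref{pr:bias} is rare, and a prefix of the output of NNARS whose length is fixed safely below the typical value of $K$ is close to i.i.d.\ in total variation. The lower bounds do not apply when such an error is tolerated. The upper bounds assume known smoothness parameters and count evaluations only.

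\section{Conclusion}

We determined, over all algorithms, the order of the number of exactly i.i.d.\ samples that are lost under a fixed budget. Rejection sampling is rate-optimal on H\"older classes, and on Sobolev classes of densities that may vanish. It is beaten by a power of $n$ on Sobolev classes of positive densities, and by a factor of two for a tight envelope.

Two questions remain open. One is the value of $\Lambda(\eps)$ for fixed $\eps$. The other is whether the rate of CSS for $p<\infty$ can be attained by a sampler which does not know its budget in advance.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item J. Achdou, J. C. Lam, A. Carpentier and G. Blanchard. A minimax near-optimal algorithm for adaptive rejection sampling. arXiv:1810.09390, 2018.
\item J. Awan and V. Rao. Privacy-aware rejection sampling. \emph{JMLR}, 24, 2023.
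\item A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.
\item S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet. The query complexity of sampling from strongly log-concave distributions in one dimension. \emph{COLT}, 2022.
\item K. Crank and J. A. Fill. Interruptible exact sampling in the passive case. arXiv:math/0202136, 2002.
\item L. Devroye. On global costs and Nyquist's theorem in random variate generation. \emph{Mathematics of Operations Research}, 14(2), 1989.
\item T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Mathematics of Computation}, 34, 1980.
\item M. Dymetman, G. Bouchard and S. Carter. The OS* algorithm: a joint approach to exact optimization and sampling. arXiv:1207.0742, 2012.
\item A. Erraqabi, M. Valko, A. Carpentier and O. Maillard. Pliable rejection sampling. \emph{ICML}, 2016.
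\item J. A. Fill. An interruptible algorithm for perfect sampling via Markov chains. \emph{Annals of Applied Probability}, 8, 1998.
\item J. A. Fill, M. Machida, D. J. Murdoch and J. S. Rosenthal. Extension of Fill's perfect rejection sampling algorithm to general chains. \emph{Random Structures \& Algorithms}, 17, 2000.
\item W. R. Gilks and P. Wild. Adaptive rejection sampling for Gibbs sampling. \emph{Applied Statistics}, 41, 1992.
\item P. W. Glynn and P. Heidelberger. Bias properties of budget constrained simulations. \emph{Operations Research}, 38, 1990.
\item A. G\"obel, J. Liu, P. Manurangsi and M. Pappik. Perfect sampling from rapid mixing. Preprint, 2024.
\item D. Holzm\"uller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. \emph{JMLR}, 26, 2025.
\item R. A. Kronmal and A. V. Peterson. A variant of the acceptance-rejection method for computer generation of random variables. \emph{Journal of the American Statistical Association}, 76, 1981.
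\item M. Minsky and S. Papert. \emph{Perceptrons}. MIT Press, 1969.
\item J. von Neumann. Various techniques used in connection with random digits. \emph{Applied Mathematics Series}, 12, 1951.
\item N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.
\item R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures \& Algorithms}, 38, 2011.
\item E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\item The round complexity of exact sampling with interval weights. arXiv:2612.22215, 2026.
\end{list}}

\appendix

\section{Proof of Theorem~\ref{th:css}}\label{app:css}

\paragraph{Step 1: degree and size of $D$.}
By~\eqref{eq:G}, $G_j$ has total degree at most $j$ and degree at most $k$ in $y$. Both terms in~\eqref{eq:D} therefore have total degree at most $N$ and degree at most $k$ in $y$. The correction branch thus has $i\le k$ and uses $i+j\le N$ evaluations. The main branch also uses at most $N$.

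The norm $\|\cdot\|$ of~\eqref{eq:D} is submultiplicative on power series in $(x,y)$. Expand~\eqref{eq:G} as a geometric series and use $\|\eps+y\|=\|\eps-x\|=2\eps$. This gives
\begin{equation}\label{eq:Gnorm}
\sum_j2^j\|G_j\|\le\Big(\frac{1+3\eps}{1-3\eps}\Big)^k\le e^{N/10}.
\end{equation}
So $G=\sum_jG_j$ converges in norm, and taking $z=1$ in~\eqref{eq:G} gives $G=(1+y)^k(1+x)^{-k}$. Hence $q(x)(1+y)^k=(1-R)G$, and
\[
D=(\widetilde R-R)\,G+(1-\widetilde R)(G-\widetilde G).
\]
By (C1) and~\eqref{eq:Gnorm}, $\|\widetilde R\|$ and $\|G\|$ are at most $e^{N/10}$, while $\|R-\widetilde R\|$ and $\|G-\widetilde G\|$ are at most $2^{-N/2}e^{N/10}$. As $N\ge30$,
\[
\|D\|\le3\cdot2^{-N/2}e^{N/5}\le\eta .
\]
In particular, \eqref{eq:corr} lies in $[0,1]$.

\paragraph{Step 2: the main branch alone.}
By the \emph{output measure} of a procedure we mean $B\mapsto\Po_f(K=k,\ (X_1,\dots,X_k)\in B)$. Define a linear map from polynomials of degree at most $k$ in $y$ to signed measures by
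\[
M_f(y^ix^j)=x_f^j\,\operatorname{Sym}\big((hg)^{\otimes i}\otimes g^{\otimes(k-i)}\big),
\]
where $\operatorname{Sym}$ averages over permutations of the $k$ coordinates. For real $\alpha,\beta$, it maps $(\alpha+\beta y)^k$ to $((\alpha+\beta h)g)^{\otimes k}$.

Suppose that the main branch were always run. A trial in its step 2 has three outcomes:
\begin{itemize}
\item acceptance without evaluation, with sub-probability density $(1-\eps)g/(1+\eps)$;
\item acceptance with an evaluation, with sub-probability density $(\eps+h)g/(1+\eps)$;
\item rejection with an evaluation, with probability $(\eps-x_f)/(1+\eps)$.
\end{itemize}
Mark each evaluation by a factor $z$, and sum over the rejections that precede an acceptance. One accepted point then has the generating function
\[
\frac{\big(1-\eps+z(\eps+h)\big)g}{1+\eps-z(\eps-x_f)} .
\]
That of $k$ accepted points is its $k$-th tensor power, in which the coefficient of $z^j$ is $M_f(G_j)$.

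Since $|W|\le\delta\le1/6$, we have
\begin{equation}\label{eq:coin}
\tfrac12\le1-3\delta\le\gamma(1-W)\le1-\delta\le1-\eta .
\end{equation}
Step 1 of the main branch is therefore passed with probability $\gamma(1-\widetilde R(x_f))$, independently of the trials. The output measure of the main branch alone is $\gamma M_f\big((1-\widetilde R)\widetilde G\big)$.

\paragraph{Step 3: the correction.}
As $\eta_0\ge e^{-3\eps N}$ and $N\ge30$, we have $\eta/\eta_0\le1/2$. The events $\Omega_0$ and $\Omega_1$ are thus disjoint, and each has probability $\eta$. By~\eqref{eq:coin}, the main branch would return nothing on $\Omega_0$, and $k$ independent draws from $g$ on $\Omega_1$. Not running it on these events removes $\eta\,g^{\otimes k}$ from the output measure.

By~\eqref{eq:corr}, running the correction branch instead adds
\[
2\eta\Big(\frac12\,g^{\otimes k}+\frac{\gamma}{2\eta}\sum_{i,j}D_{ij}M_f(y^ix^j)\Big)=\eta\,g^{\otimes k}+\gamma M_f(D).
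\]
The output measure of CSS is therefore
\[
\gamma M_f\big(q(x)(1+y)^k\big)=\gamma\,q(x_f)f^{\otimes k}=\gamma\big(1-R(x_f)\big)\pi_f^{\otimes k}.
\]
So CSS is perfect. Finally, $|R(x_f)|\le|\E_fW|+\|R-\widetilde R\|\le\delta+\eta\le2\delta$. Hence $\Po_f(K=k)\ge(1-2\delta)^2\ge1-4\delta$. \qed

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{th:upper}}

\paragraph{The proposal.}
Let $m$ be the smallest $d$-th power of an integer with $m\ge(Hn)^{d/(d+s)}$. For large $n$ we have $m\le2^d(Hn)^{d/(d+s)}$. Split $[0,1]^d$ into $m$ equal cubes, and spend $\kappa m$ evaluations to compute the function $\hat f$ equal to $P_Qf$ on each cube $Q$.

For large $n$, \eqref{eq:errors} gives $\|f-\hat f\|_\infty\le c_f/2$, so $\hat f\ge c_f/2$ and $I_{\hat f}\ge1/2$. Put
\[
g=\hat f/I_{\hat f},\qquad h=f/\hat f-1,\qquad \eps=2AHm^{-t/d}/c_f .
\]
Then $f/I_{\hat f}=(1+h)g$ and $|h|\le\eps$, with $\eps\le1/100$ for large $n$. We apply CSS to the rescaled target $f/I_{\hat f}$, and write $x_f=\int hg$. The set $\mathcal G$ consists of the rescaled members of $\F_0$ which have the observed interpolant. On a cube $Q$ we have $|hg|\le2e_Q$, and by~\eqref{eq:errors} and the choice of $m$,
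\begin{equation}\label{eq:tau}
\sum_Q\frac{2e_Q}{m}\le2AHm^{-s/d}\le\frac{2Am}{n}=:\tau .
\end{equation}

\paragraph{The polynomial.}
Put $N=n-\kappa m$, $a=\lceil(1+96eA)m\rceil$ and $k=N-a$. Let $q$ be the Taylor polynomial of degree $a$ of $(1+x)^{-k}$ at $0$. Then $R=(1+x)^k\big((1+x)^{-k}-q\big)$, so $R_j=0$ for $j\le a$. Moreover, $|R_j|$ is at most the coefficient of $x^j$ in $(1-x)^{-2k}$. This gives (C1), because $(1-2\eps)^{-2k}\le e^{N/10}$. It also gives
\begin{equation}\label{eq:Rj}
|R_j|\le\binom{2k+j-1}{j}\le\Big(\frac{3en}{j}\Big)^j,\qquad 1\le j\le n .
\end{equation}

\paragraph{The estimator.}
For $j\ge m$, draw $Y_1,\dots,Y_j$ as follows. Choose nonnegative integers $(j_Q)$ with sum $j$, uniformly among the $\binom{j+m-1}{j}$ possibilities. Choose uniformly an assignment of the $j$ indices to cubes with these counts. Place each point uniformly in its cube. The joint density is
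\[
\psi_j(y_1,\dots,y_j)=m^j\binom{j+m-1}{j}^{-1}\frac{\prod_Qj_Q!}{j!},
\]
where $j_Q$ is the number of $y_i$ in $Q$. The variable $Z_j=\prod_i(hg)(Y_i)/\psi_j(Y_1,\dots,Y_j)$ uses $j$ evaluations and has mean $x_f^j$. By the multinomial theorem and~\eqref{eq:tau},
\[
|Z_j|\le\binom{j+m-1}{j}\frac{j!}{\prod_Qj_Q!}\prod_Q\Big(\frac{2e_Q}{m}\Big)^{j_Q}\le2^{j+m}\tau^j\le(4\tau)^j .
\]
With~\eqref{eq:Rj}, this gives $|R_jZ_j|\le(24eAm/j)^j\le4^{-j}$ for $a<j\le n$.

Now draw an integer $j>a$ with probability $2^{a-j}$. Put $W=2^{j-a}R_jZ_j$ if $j\le N/2$, and $W=0$ otherwise. Then $\E_fW=\widetilde R(x_f)$ and $|W|\le\delta:=4^{-a}$. Since $a\to\infty$ and $a=o(n)$, we have $e^{-N/10}\le\delta\le1/6$ for large $n$. So (C2) holds.

The interpolation stage is deterministic given $f$. By Theorem~\ref{th:css}, the whole sampler is perfect, and
\[
\E_fL_n\le\kappa m+a+4n\,4^{-a}\le C(s,p,d)\,m
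\]
for large $n$. \qed

\subsection{Proof of Proposition~\ref{pr:classical}}

(a) Maintain a partition into dyadic cubes, starting from $\{[0,1]^d\}$. On a cube $Q$ of side $w$, use the envelope $U=P_Qf+AHw^t$. By~\eqref{eq:interp}, $0\le U-f\le2AHw^t$ on $Q$. Perform rejection steps. After an acceptance, change nothing. After a rejection, split the cube containing the rejected point into $2^d$ cubes and interpolate on each. Stop when the budget is spent.

Call \emph{record} the sequence which lists, for each step, either the rejected point or the mere fact of an acceptance. Given $f$, the record determines the envelopes, the stopping time and $K$. Given the past, a step accepts a point in $dx$ with probability $(I_f/I_U)\,\pi_f(x)\,dx$. The factor $I_f/I_U$ and the sub-probability law of a rejected point depend only on the past record. Multiplying over the steps shows that, given the full record, the accepted points are i.i.d.\ with density $\pi_f$. So the sampler is perfect.

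A given cube of side $2^{-j}$ is split at most once. Since $I_U\ge1$, it is split at any given step with probability at most $2AH2^{-j(t+d)}$. The expected number of rejections is therefore at most
\[
\sum_{j\ge0}\min\big(2^{jd},\ 2AHn2^{-jt}\big)\le C(1+Hn)^{d/(d+t)} .
\]
The loss is at most $\kappa$, plus $1+2^d\kappa$ for each rejection.

\medskip
(b) Interpolate on $m\le C(1+H)^{d/t}$ cubes, with $m$ chosen so that $\|f-\hat f\|_\infty\le1/4$ by~\eqref{eq:errors}. If the budget does not allow this, return nothing. Put $f_-=\max(0,\hat f-1/4)$. Then $0\le f-f_-\le1/2$ and $I_{f_-}\ge1/2$.

With each remaining evaluation, draw $X$ uniformly and return it with probability $f(X)-f_-(X)$. Otherwise return a fresh draw from $f_-/I_{f_-}$. As $I_f=1$, the second case has probability $I_{f_-}$. The returned point thus has density $(f-f_-)+f_-=f$. The steps are independent, and $K=n-\kappa m$. \qed

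\section{Proofs of the lower bounds}\label{app:lower}

The degree of a function of bits is the degree of its unique multilinear representation. We write $|\nu|=\sum_j\nu_j$.

\subsection{Proof of Theorem~\ref{th:general}}

\begin{lemma}\label{le:poly}
Let $\lambda>0$, and let $\ell\ge0$ be an integer with $\Delta=J\tanh(\lambda/2)-\ell\ge0$. If $q:\{0,1\}^J\to\mathbb R$ has degree at most $\ell$ and $0\le q(\nu)\le e^{-\lambda|\nu|}$ for all $\nu$, then $q(0)\le2\exp(-\Delta^2/(2J))$.
\end{lemma}

\begin{proof}
Put $\rho=e^{-\lambda}$ and $j_0=\lfloor(J-\ell-1)/2\rfloor$. We have $j_0\ge0$ since $\ell<J$. Let $\mu(\nu)=\rho^{|\nu|}/(1+\rho)^J$. Under $\mu$, the variables $\rho-(1+\rho)\nu_j$ are independent, with mean $0$ and variance $\rho$. Define
\[
T(\nu)=\sum_{S\subset\{1,\dots,J\},\ |S|\le j_0}\ \prod_{j\in S}\big(\rho-(1+\rho)\nu_j\big),
\qquad \beta=\mu(|\nu|\le j_0).
\]
The terms of $T$ are orthogonal, so
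\[
\E_\mu T^2=\sum_{i\le j_0}\binom Ji\rho^i=T(0)=(1+\rho)^J\beta .
\]
The function $T^2q$ has degree at most $2j_0+\ell<J$. Hence $\sum_\nu(-1)^{|\nu|}T(\nu)^2q(\nu)=0$, and
\[
T(0)^2q(0)\le\sum_{\nu\ne0}T(\nu)^2\rho^{|\nu|}=(1+\rho)^JT(0)-T(0)^2 .
\]
Thus $q(0)\le\min\big(1,(1-\beta)/\beta\big)\le2(1-\beta)$.

Finally, $|\nu|>j_0$ is equivalent to $J-2|\nu|\le\ell$. Under $\mu$, the variable $J-2|\nu|$ is a sum of $J$ independent signs, and its mean is $J\tanh(\lambda/2)$. Hoeffding's inequality gives $1-\beta\le\exp(-\Delta^2/(2J))$.
\end{proof}

Fix the random seed of the sampler. At any point, the value of $f_{\nu,\sigma}$ depends on at most one bit of $(\nu,\sigma)$. The output is therefore computed by a decision tree of depth at most $n$ in these bits. The indicator of each leaf is a product of at most $n$ affine factors. Averaging over the seed shows that, for every bounded statistic $\Phi$ of the output, $(\nu,\sigma)\mapsto\E_{f_{\nu,\sigma}}\Phi$ has degree at most $n$.

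By linear independence, the span of the given functions contains, for each $i$, a function $\chi_i$ with $\int\chi_if=1$ and $\int\chi_iu_i=-1$ which is orthogonal to all the $b_j$ and to the other $u_{i'}$. It is bounded, and
\[
\int\chi_if_{\nu,\sigma}=1-\sigma_i .
\]
Let $1\le k\le n+1$, and fix $\sigma_i=0$ for $i>k$. Take $\Phi=\prod_{i\le k}\chi_i(X_i)$ if $K\ge k$, and $\Phi=0$ otherwise. Perfectness gives
\[
\E_{f_{\nu,\sigma}}\Phi=\frac{\Po_{f_{\nu,\sigma}}(K\ge k)}{(I_{f_{\nu,\sigma}})^k}\prod_{i\le k}(1-\sigma_i).
\]
The product vanishes unless $\sigma=0$. So the right side equals
\[
I_f^{-k}\,q(\nu)\prod_{i\le k}(1-\sigma_i),
\qquad\text{where}\quad
q(\nu)=\Po_{f_{\nu,0}}(K\ge k)\,\big(I_f/I_{f_{\nu,0}}\big)^k .
\]
The two factors involve disjoint sets of bits, so their degrees add. Hence $q=0$ or $\deg q\le n-k$. For $k=n+1$ this forces $q=0$, which proves (a).

For (b), take $k=n-\ell$. By concavity, $\log(1+\theta|\nu|)\ge(|\nu|/J)\log(1+\theta J)$. Therefore
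\begin{equation}\label{eq:decay}
0\le q(\nu)\le(1+\theta|\nu|)^{-k}\le e^{-\lambda|\nu|}.
\end{equation}
As $q(0)=\Po_f(L_n\le\ell)$, Lemma~\ref{le:poly} concludes the proof. \qed

\medskip
Part (a) also applies to $\F_0\cap\{I_f=1\}$, with $f\equiv1$, $J=0$ and small smooth functions $u_i$ of integral zero. The minimax loss in the normalized case is therefore nonnegative.

\subsection{Bump functions}

Fix a nonzero smooth $\varphi\ge0$ with compact support in $(0,1)^d$. For a cube $Q=z+[0,w]^d\subset[0,1]^d$, put $\varphi_Q(x)=\varphi((x-z)/w)$. After multiplying $\varphi$ by a constant depending on $s,p,d$, we have
\begin{equation}\label{eq:bumps}
|\varphi_Q|_{s,p}\le w^{-t},\qquad\Big|\sum_{Q\in\mathcal Q}\varphi_Q\Big|_{s,p}\le w^{-s}
\end{equation}
for every family $\mathcal Q$ of nonoverlapping cubes of side $w$.

The first bound follows by scaling the seminorm of $\varphi$ on $\mathbb R^d$. For the second, the derivatives of order $j\le r+1$ of the sum are bounded by $Cw^{-j}$. This settles the case of integer $s$. Otherwise, it shows that derivatives of order $r$ vary between $x$ and $y$ by at most $Cw^{-r}\min(1,\|x-y\|_\infty/w)$. This gives the claim for $p=\infty$. For $p<\infty$ it follows from
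\[
\int_{\mathbb R^d}\frac{\min(1,\|v\|_\infty/w)^p}{\|v\|_\infty^{d+(s-r)p}}\,dv=C'w^{-(s-r)p}.
\]

Below, $J$ is the $d$-th power of an integer, and $Q_1,\dots,Q_J$ partition $[0,1/2]^d$ into cubes of side $w=J^{-1/d}/2$. We also fix nonzero smooth functions $u_1,\dots,u_{n+1}\ge0$ with disjoint compact supports in $(1/2,1)^d$. We scale them so that $\sum_i|u_i|_{s,p}\le H/4$ and $\sum_i\int u_i\le1$.

\subsection{Proof of Theorem~\ref{th:lower}}

Put $b_j=(H/4)w^s\varphi_{Q_j}$. By~\eqref{eq:bumps}, each $f_{\nu,\sigma}$ has seminorm at most $H$. As $f_{\nu,\sigma}\ge f$, it belongs to $\F_0$. The functions $f,b_j,u_i$ are linearly independent, since the bumps have disjoint supports and all vanish on an open set on which $f$ is positive. Theorem~\ref{th:general}(a) gives $L_n\ge0$.

Part (b) applies with $\theta=c_1(H/I_f)J^{-1-s/d}$, where $c_1=2^{-s-d-2}\int\varphi$. Let $J$ be the largest $d$-th power not exceeding
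\[
J^*=\big(c_1Hn/(8I_f)\big)^{d/(d+s)} .
\]
Then $n\theta\ge8$. For large $n$ we also have $2^{-d}J^*\le J\le n$ and $\theta J\le1$. Take $\ell=\lfloor J/4\rfloor$. Since $\log(1+\theta J)\ge\theta J/2$, we get $\lambda\ge n\theta/4\ge2$. Since $\tanh1>3/4$, we get $\Delta\ge J/2$. Hence
\[
\Po_f(L_n\le J/4)\le2e^{-J/8},
\]
which proves the theorem with $\ell_n=2^{-d-2}J^*$. \qed

\subsection{Proof of Theorem~\ref{th:spike}}

In each of the two cases we construct $f\in\F_0$ with $|f|_{s,p}\le H/2$ and $I_f\le2$. For $k\le n+1$, let
\[
S_i=\{u_i>0\},\qquad \mathcal E_k=\{K\ge k,\ X_i\in S_i\text{ for all }i\le k\}.
\]
The function $f$ will be positive on each $S_i$ and will have the following property.
\begin{itemize}
\item[($*$)] Under $f$, almost surely on $\mathcal E_k$, each of $S_1,\dots,S_k$ contains an evaluated point.
\end{itemize}

For a selection sampler take $f\equiv1$. Then ($*$) is immediate.

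If $c_f=0$, let $f_0$ be the multiple of $\varphi_{[0,1/2]^d}$ with integral $1$, and put $H_0=4|f_0|_{s,p}$. Take $f=f_0+\sum_iu_i$. Suppose that, with positive probability, $\mathcal E_k$ occurs without an evaluation in some $S_i$, $i\le k$. The same runs then occur under $f-u_i\in\F_0$. They return a point of $S_i$, where $f-u_i$ vanishes. This contradicts perfectness, so ($*$) holds.

In both cases, perfectness gives, for every $f'\in\F_0$ equal to $f$ on the sets $S_i$,
\begin{equation}\label{eq:event}
\Po_{f'}(\mathcal E_k)=\Po_{f'}(K\ge k)\,I_{f'}^{-k}\prod_{i\le k}\int_{S_i}f .
\end{equation}
By ($*$) we have $\Po_f(\mathcal E_{n+1})=0$, so $L_n\ge0$ almost surely under $f$.

Now put $b_j=(H/2)w^t\varphi_{Q_j}$. By~\eqref{eq:bumps}, each $f+b_j$ belongs to $\F_0$. Moreover $\int b_j\ge\theta I_f$ with $\theta=c_2HJ^{-1-t/d}$ and $c_2=2^{-t-d-2}\int\varphi$. Let $J$ be the largest $d$-th power for which $n\theta\ge6$. For large $n$, $J$ is of order $(Hn)^{d/(d+t)}$, and $J\le n$.

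Take $k=n-\lfloor J/2\rfloor$. By ($*$), on $\mathcal E_k$ at least half of the sets $\{b_j>0\}$ receive no evaluation. A run which avoids $\{b_j>0\}$ is the same under $f$ and under $f+b_j$. Hence
\[
\frac1J\sum_j\Po_{f+b_j}(\mathcal E_k)\ge\frac12\,\Po_f(\mathcal E_k).
\]
Substituting~\eqref{eq:event} and using $k\ge n/2$ gives
\[
\Po_f(K\ge k)\le2(1+\theta)^{-k}\le\frac{2}{1+k\theta}\le\frac12 .
\]
Therefore $\E_fL_n\ge J/4$. \qed

\subsection{Proof of Proposition~\ref{pr:bias}}

Take $J$, $\ell$, $\theta$ and $b_j$ as in the proof of Theorem~\ref{th:lower}, with $f\equiv1$. Put $k=n-\ell$ and $f_\nu=1+\sum_j\nu_jb_j$. For large $n$ we have $f_\nu\le1+H$. Let $\mathcal E$ be the event in the statement, and put $q(\nu)=\Po_{f_\nu}(\mathcal E)/(1-2^{-d})^k$.

Each accepted point has density $\pi_{f_\nu}$ given the past. Extending the output by fresh draws from $\pi_{f_\nu}$ thus gives an i.i.d.\ sequence. It follows that $q(\nu)\le I_{f_\nu}^{-k}$, so~\eqref{eq:decay} holds.

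On $\mathcal E$, the points $X_1,\dots,X_k$ are almost surely distinct evaluated points outside $[0,1/2]^d$. Aborting the algorithm before its $(\ell+1)$-th evaluation inside $[0,1/2]^d$ therefore leaves $\Po_{f_\nu}(\mathcal E)$ unchanged. Evaluations outside this cube reveal no bit of $\nu$, so $\deg q\le\ell$. Lemma~\ref{le:poly} gives $q(0)\le2e^{-J/8}$. \qed

\section{Proof of Theorem~\ref{th:band}}\label{app:band}

Concatenating the outputs of two independent perfect samplers gives a perfect sampler. The sequence $\Lo_n(\mathcal B_\eps)$ is thus subadditive. By Fekete's lemma, $\Lambda(\eps)$ exists and equals $\inf_n\Lo_n(\mathcal B_\eps)/n$.

\subsection{Lower bound}

Take $f\equiv1-\eps$ and $J=n$. Let the $b_j$ be $2\eps$ times the indicators of disjoint sets of measure $1/(n+1)$. Let the $u_i$ be $\eps$ times the indicators of further disjoint sets of positive measure, leaving a set of positive measure uncovered. Theorem~\ref{th:general} applies with $\theta=2\eps/((1-\eps)(n+1))$, and $\log(1+\theta J)\to2\operatorname{artanh}\eps$.

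Let $0<\alpha<\eps/(1+\eps)$ and $\ell=\lfloor\alpha n\rfloor$. By concavity of $\tanh$ on $[0,\infty)$,
\[
\frac\Delta n\ \longrightarrow\ \tanh\big((1-\alpha)\operatorname{artanh}\eps\big)-\alpha\ \ge\ (1-\alpha)\eps-\alpha\ >\ 0 .
\]
So $\Po_f(L_n\le\alpha n)\to0$, uniformly over perfect samplers. As $L_n\ge0$ under $f$, we obtain $\Lambda(\eps)\ge\eps/(1+\eps)$.

\subsection{Upper bound}

Fix $\beta\in(0,1)$ and let $\eps\to0$. Constants may depend on $\beta$. We run CSS with $g\equiv1$ and
\[
a=\lceil\log^2(1/\eps)\rceil,\qquad k=\lfloor\beta a/\eps\rfloor,\qquad N=k+a .
\]
Put $S(z)=(1+\eps z)^k$. Since $k\eps-\beta a\to0$ and $k\eps^2\to0$, we have $S(z)=(1+o(1))e^{\beta az}$ uniformly on bounded subsets of $\mathbb C$.

\paragraph{The polynomial.}
For $1\le j\le a$, let $\alpha_j$ be the quantile of order $(j-1/2)/a$ of the density $(1+\beta\cos\alpha)/\pi$ on $[0,\pi]$. Put $\omega(z)=\prod_j(z-\cos\alpha_j)$. Let $q$ be the polynomial of degree less than $a$ such that $q(\eps z)$ interpolates $1/S(z)$ at the zeros of $\omega$. Write $F(z)=R(\eps z)=\sum_jF_jz^j$. Hermite's interpolation formula gives
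\begin{equation}\label{eq:hermite}
F(z)=\frac1{2\pi\mathrm i}\oint\frac{\omega(z)S(z)}{\omega(\zeta)S(\zeta)}\,\frac{d\zeta}{\zeta-z}
\end{equation}
for any contour which surrounds $[-1,1]$ and $z$, but not $-1/\eps$.

For $v>0$, let $\Gamma_v$ be the ellipse of points $z=\cosh(v+\mathrm i\psi)$, $\psi\in[0,2\pi]$. With $\xi=e^{v+\mathrm i\psi}$, we have $z-\cos\alpha=\frac\xi2(1-e^{\mathrm i\alpha}/\xi)(1-e^{-\mathrm i\alpha}/\xi)$. Therefore
\[
\log|z-\cos\alpha|=v-\log2-2\sum_{j\ge1}\frac{e^{-jv}}{j}\cos(j\psi)\cos(j\alpha).
\]
The mean of this function of $\alpha$ under the density above is $v-\log2-\beta e^{-v}\cos\psi$. Its sum over the $\alpha_j$ differs from $a$ times this mean by at most its total variation, which is bounded for fixed $v$. Adding $\log|S(z)|=\beta a\cosh v\cos\psi+o(1)$, we get
\[
\log|2^a\omega(z)S(z)|=a\,(v+\beta\sinh v\cos\psi)+O(1)\qquad\text{uniformly on }\Gamma_v .
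\]
Since $\beta<1$, we can fix $v_2\in(0,1)$ with $2c:=v_2-\beta\sinh v_2>0$. Then fix $v_1\in(0,v_2)$ with $v_1+\beta\sinh v_1\le c$. Formula~\eqref{eq:hermite} with the contour $\Gamma_{v_2}$ gives $|F|\le Ce^{-ca}$ on $\Gamma_{v_1}$. By the maximum principle, the same bound holds on $[-1,1]$.

Formula~\eqref{eq:hermite} with the contour $|\zeta|=4$ gives $|F(z)|\le8(4/3)^ae^{7a}\le e^{8a}$ for $|z|\le3$ and small $\eps$. By Cauchy's estimates, $|F_j|\le e^{8a}3^{-j}$. Hence
\[
\sum_j2^j|F_j|\le3e^{8a}\le e^{N/10},\qquad\sum_{j>9a}|F_j|\le e^{-a}.
\]
The first inequality is (C1). The second shows that $F^\circ(z)=\sum_{j\le9a}F_jz^j$ is $O(e^{-ca})$ on $[-1,1]$.

\paragraph{The estimator.}
Let $M=\lfloor N/2\rfloor$. Draw independent uniform points $Y_1,\dots,Y_M$, and conditionally independent signs $\sigma_i$ with means $h(Y_i)/\eps$. These signs are i.i.d.\ with mean $x_f/\eps$. Let $U_j\in[-1,1]$ be the average of the products of $j$ distinct signs, with $U_0=1$. Then
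\[
W=\sum_{j\le M}F_jU_j
\]
has mean $\widetilde R(x_f)$. The terms with $j>9a$ contribute at most $e^{-a}$ to $|W|$.

The remaining terms form a symmetric polynomial of degree at most $9a$ in the signs. It can be written as $T(\bar\sigma)$, where $\bar\sigma$ is the average sign and $T$ is a polynomial of degree at most $9a$. For i.i.d.\ signs with any mean $z\in[-1,1]$, we have $\E T(\bar\sigma)=F^\circ(z)$ and $\operatorname{Var}\bar\sigma\le1/M$.

Let $\|\cdot\|_\infty$ be the supremum norm on $[-1,1]$. We use Taylor's formula, and then twice Markov's inequality $\|P'\|_\infty\le(\deg P)^2\|P\|_\infty$. This gives
\[
|F^\circ(z)-T(z)|\le\frac{\|T''\|_\infty}{2M}\le\frac{(9a)^4}{2M}\,\|T\|_\infty .
\]
For small $\eps$ we have $(9a)^4\le M$, so $\|T\|_\infty\le2\|F^\circ\|_\infty$. Hence (C2) holds with $\delta=C'e^{-ca}$, which lies in $[e^{-N/10},1/6]$ and is $o(\eps)$.

By Theorem~\ref{th:css},
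\[
\Lambda(\eps)\le\frac{\Lo_N(\mathcal B_\eps)}{N}\le\frac aN+4\delta=(1+o(1))\,\frac\eps\beta .
\]
Letting $\beta\to1$ gives $\limsup_{\eps\to0}\Lambda(\eps)/\eps\le1$, which completes the proof. \qed

\end{document}
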